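\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\intv}[1]{\llbracket 1,#1\rrbracket}
\newcommand{\Nm}{\intv{m}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\Rfam}{\mathfrak R}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Esp}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\VCT}{\hat V^{\mathrm{CT}}}
\newcommand{\VGR}{\hat V^{\mathrm{GR}}}
\newcommand{\VJER}{\hat V^{\mathrm{JER}}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{On the computational price of strongly coherent confidence envelopes}
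\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A confidence envelope for the false discoveries is strongly coherent when no logical deduction can improve it. Such envelopes are the closed testing procedures, and with overlapping reference regions they are NP-hard to evaluate. We study how much statistical power it costs to avoid this computation. For independent null $p$-values and arbitrary regions, we give a valid envelope computed in one greedy pass. Once the $p$-values are squared and divided by a polylogarithmic factor, it is at least as sharp, on every set, as closed testing with any Bonferroni combination of symmetric, monotone, nonadaptive tests on the regions. With the power $1+\eta$ in place of the square, it is within a factor $1/\eta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this factor is optimal up to a constant among all valid polynomial-time envelopes. For tests that adapt to the number of true nulls, the guarantee persists if each region contains a non-negligible share of large $p$-values. Without that condition, no fixed power of the $p$-values and no constant factor suffice.

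\tableofcontents

\section{Introduction}

\subsection{Motivations}

A confidence envelope bounds the number of false discoveries in all subsets of hypotheses at once, so that the subset can be chosen after seeing the data. Prior knowledge enters through reference regions, such as gene sets or spatial neighbourhoods, on which local tests are run. \citet{PBD26} and \citet{TLH26} recently showed that the usual interpolation of local bounds can leave information unused. The envelopes that use all of it, called \emph{strongly coherent}, are the closed testing procedures. When regions overlap, evaluating them is NP-hard \citep{BNR20}. \citet{PBD26} therefore propose a weaker envelope, which is computable when the regions form a forest.

The hardness of one formula does not show that power must be lost, since a different envelope could be both fast and equally sharp. We ask how close \emph{any} valid polynomial-time envelope can come to closed testing. We allow the fast envelope stronger evidence, namely $p$-values raised to a power $C$. For strong signals this corresponds to multiplying the sample size by $C$. There are three answers.
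\begin{itemize}
\item With $C=2$, a single greedy pass dominates nonadaptive closed testing, for all regions, all choices of regional tests and all selected sets (Theorems~\ref{thm_valid} and~\ref{thm_dom}).
\item With $C=1+\eta$, the best approximation factor achievable in polynomial time is of order $1/\eta$, and the greedy pass achieves it (Theorem~\ref{thm_hard}).
\item Unrestricted adaptation to the number of true nulls is out of reach: no constant $C$ gives a constant factor (Theorem~\ref{thm_adaptive}).
\end{itemize}
These statements allow a polylogarithmic factor on the $p$-values, and the negative ones assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\subsection{Model and notations}

We write $\Nm=\{1,\dots,m\}$, $a\wedge b=\min(a,b)$, and $x_A=(x_i)_{i\in A}$. We observe $p$-values $p=(p_i)_{i\in\Nm}$. The set of true nulls is $\cH_0$, its complement is $\cH_1$, and $V(S)=|S\cap\cH_0|$. A level $\alpha\in(0,1/4]$ is fixed throughout. A \emph{confidence envelope} is a map $(p,S)\mapsto\hat V_p(S)$ such that
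\[
\Pro\big(\forall S\subseteq\Nm,\ V(S)\le\hat V_p(S)\big)\ge1-\alpha
\]
for every distribution in the model. Our positive results assume that
\begin{equation}\label{eq_prod}
\Pro(\forall i\in F,\ p_i\le t_i)\le\prod_{i\in F}t_i
\qquad\text{for all }F\subseteq\cH_0\text{ and }(t_i)\in[0,1]^F .
\end{equation}
This holds for independent super-uniform null $p$-values. Nothing is assumed on the non-null $p$-values, which may depend on the null ones.

We are given nonempty deterministic regions $R_k\subseteq\Nm$, $k\in\cK$, and levels $\alpha_k>0$ with $\sum_k\alpha_k\le\alpha$. We set $K=|\cK|$. The regions may overlap in any way.

\section{Literature review}

\subsection{Closed testing and interpolation on reference regions}

This section defines our benchmark, which is the closed testing envelope of \citet{GW06} and \citet{GS11} built from tests on the regions, and relates it to the interpolation bounds.

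\begin{Definition}\label{def_tests}
A family of regional tests consists of measurable maps $\varphi_{k,n}:[0,1]^n\to\{0,1\}$, for $k\in\cK$ and $1\le n\le|R_k|$. Each is symmetric, nonincreasing in every coordinate, and equal to $1$ with probability at most $\alpha_k$ on $n$ independent uniform variables. We set $\varphi_{k,0}=0$. The tests of region $k$ are nonadaptive if $\varphi_{k,n}(x)=\varphi_{k,|R_k|}(x,1,\dots,1)$ for all $n$ and $x$.

A set $A\subseteq\Nm$ is accepted at $p$ if $\varphi_{k,|A\cap R_k|}(p_{A\cap R_k})=0$ for all $k$. The closed testing envelope is
\[
\VCT_p(S)=\max\{|A\cap S| : A\text{ is accepted at }p\}.
\]
\end{Definition}

The Simes, DKW, higher criticism and Fisher tests all qualify. Comparing the ordered $p$-values of a region with one deterministic template gives nonadaptive tests. Letting the template depend on $n$, the candidate number of true nulls in the region, gives adaptive ones.

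For independent null $p$-values, $\cH_0$ is accepted with probability at least $1-\alpha$, so $\VCT$ is a confidence envelope. It is strongly coherent \citep{PBD26,TLH26}. The tests of region $k$ also define a local envelope
\[
\hat V_k(T)=\max\{|B\cap T| : B\subseteq R_k,\ \varphi_{k,|B|}(p_B)=0\},\qquad T\subseteq R_k .
\]
Let $\Rfam$ be the reference family of all pairs $(T,\hat V_k(T))$. The optimal bound $\VJER_\Rfam(S)$ of \citet{BNR20} maximizes $|A\cap S|$ under the constraints $|A\cap T|\le\hat V_k(T)$. Accepted sets satisfy these constraints, hence
\begin{equation}\label{eq_chain}
\VCT_p(S)\le\VJER_\Rfam(S)\le\tilde V(S):=\min_{\mathcal Q\subseteq\cK}\bigg(\sum_{k\in\mathcal Q}\hat V_k(S\cap R_k)+\Big|S\setminus\bigcup_{k\in\mathcal Q}R_k\Big|\bigg).
\end{equation}
Here $\tilde V$ is the envelope of \citet{PBD26}, which improves the interpolations of \citet{DBNR20} and \citet{XSG24}. A guarantee against $\VCT$ is thus a guarantee against each of these interpolations of the same local bounds.

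\subsection{Discussion on the known computational results}

Exact algorithms rely on special structure. For a single region, one can use symmetry \citep{GMKS19,Dob20}. With one count constraint per region, interpolation is exact for forests \citep{DBNR20} and for totally unimodular incidence matrices \citep{TLH26}. In general, $\VJER_\Rfam$ is NP-hard to compute \citep{BNR20}, and a related hard problem arises in cluster-extent inference \citep{Goe23}. We know of no earlier fast envelope with a constant-factor guarantee on arbitrary regions. Nor do we know of a lower bound, in this setting, that applies to all efficient valid envelopes.

Trading data for computation is a familiar idea in learning and estimation \citep{SST12,CJ13}. We use the following version of it.

\begin{Definition}\label{def_comp}
Let $C,\gamma,\kappa\ge1$. An envelope $\hat V$ is $(C,\gamma)$-competitive with slack $\kappa$, against a family of regional tests, if for all $p$ and $S$,
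\[
\hat V_p(S)\le\gamma\,\VCT_q(S),\qquad\text{where }q_i=1\wedge\kappa p_i^{1/C}.
\]
\end{Definition}

In particular, such an envelope does with the $p$-values $(p_i/\kappa)^C$ what closed testing does with the $p_i$, up to the factor $\gamma$. The interpolation bound $\tilde V$ is not competitive for any constants $C$ and $\gamma$, and neither is the linear relaxation of $\VJER_\Rfam$. Appendix~\ref{app_example} gives an example.

\section{A greedy confidence envelope}

\subsection{Definition and validity}

This section introduces the envelope and states its coverage. Fix $\eta\in(0,1]$ and $\pi\in(0,1]$. The parameter $\pi$ only matters for the comparison with adaptive tests, and can be taken equal to $1$ on a first reading. Set
\[
L=\Big\lceil\max_{k\in\cK}\log_2\frac{|R_k|}{\alpha_k}\Big\rceil,\qquad
\Lambda=\frac{2L}{\pi},\qquad b_k=\frac{\Lambda}{|R_k|},\qquad \kappa=40\Lambda L .
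\]
For each hypothesis, define a weakened $p$-value and an integer score,
\begin{equation}\label{eq_scores}
q_i=1\wedge\kappa p_i^{1/(1+\eta)},\qquad \ell_i=L\wedge\lceil\log_2(1/q_i)\rceil ,
\end{equation}
with $\ell_i=L$ if $q_i=0$. Let $Z=\{i:q_i=1\}=\{i:\ell_i=0\}$.

\begin{Definition}\label{def_greedy}
Given $S\subseteq\Nm$, start from $I=\varnothing$ and give each region the wealth $W_k=\alpha_k$. Visit the elements of $S\setminus Z$ by nondecreasing score, breaking ties by index. When visiting $i$, check whether
\begin{equation}\label{eq_rule}
\sum_{k:\,i\in R_k}2^{\ell_i}b_kW_k\le\frac14 .
\end{equation}
If so, keep $i$: add it to $I$, and multiply $W_k$ by $1+2^{\ell_i}b_k$ for every region containing $i$. Otherwise, discard $i$ and change nothing. At the end of the pass, set
\[
\VGR_p(S)=|S|\wedge\big(|S\cap Z|+\lfloor|I|/\eta\rfloor\big).
\]
\end{Definition}

After sorting, the pass takes $O(|S|+\sum_k|S\cap R_k|)$ arithmetic operations. With rational inputs and parameters, it runs in polynomial time. For $\eta=1$, the bound is simply the number of elements of $S$ that are not discarded.

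The rule~\eqref{eq_rule} is a multiplicative-weights rule of the kind used in online packing \citep{AAP93}. Such a rule builds a feasible solution, which bounds a maximum from \emph{below}. Indeed, we shall see that $I\cup Z$ is accepted at $q$. Our main result is that the same count bounds the number of true nulls from \emph{above}.

\begin{Theorem}\label{thm_valid}
Assume~\eqref{eq_prod}. With probability at least $1-\alpha$, the pass on every $S\subseteq\Nm$ satisfies
\begin{equation}\label{eq_exchange}
\eta\times\#\{\text{discarded true nulls}\}\le\#\{\text{kept false nulls}\}.
\end{equation}
Consequently, $\VGR$ is a confidence envelope.
\end{Theorem}

The proof is deferred to Appendix~\ref{app_valid}. Its idea is as follows. Suppose that all $q_i<1$ equal some $t$, a value that a true null reaches with probability about $t^{1+\eta}$. A hypothesis is discarded because some of its regions were enriched by kept hypotheses. Since total wealth grows slowly, all possible explanations of this kind weigh about $1/t$ per hypothesis involved. Discarding $j$ true nulls while keeping $n$ false nulls thus has probability about $t^{(1+\eta)j}t^{-j-n}$, which is small when $n<\eta j$. Visiting the least significant hypotheses first extends this count to unequal scores. Taking a union bound over the traces of a greedy algorithm is in the spirit of \citet{KW82}.

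\begin{Remark}
The envelope $\VGR$ is not obtained by interpolating local bounds. Its validity uses~\eqref{eq_prod} across regions, and this is how it avoids the NP-hard maximization. Its value on $S$ depends only on $p_S$, so it is local in the sense of \citet{COI26}.
\end{Remark}

\subsection{Comparison with closed testing}

The greedy envelope depends on the regions and on their levels, but not on any choice of tests. The next result shows that it competes with all choices at once.

\begin{Theorem}\label{thm_dom}
Consider any family of regional tests and any $p\in[0,1]^m$, and define $q$ by~\eqref{eq_scores}. Assume that each $k\in\cK$ satisfies at least one of the following conditions:
\begin{enumerate}
\item[(a)] the tests of region $k$ are nonadaptive;
\item[(b)] $|R_k\cap Z|\ge\pi|R_k|$;
\item[(c)] $|R_k|\le\Lambda$.
\end{enumerate}
Then, for all $S\subseteq\Nm$,
\[
\VGR_p(S)\le\frac1\eta\,\VCT_q(S).
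\]
In particular, with $\pi=1$, the envelope $\VGR$ is $(1+\eta,1/\eta)$-competitive with slack $80L^2$ against every nonadaptive family. For $\eta=1$, it is $(2,1)$-competitive.
\end{Theorem}

\begin{proof}
It suffices to show that $A=I\cup Z$ is accepted at $q$, because then $|I|+|S\cap Z|\le\VCT_q(S)$. Fix $k$, and write $J=I\cap R_k$ and $b=b_k$. The test of region $k$ is applied to a vector made of $q_J$ and of ones, of some length $n\ge|J|$. Under (a), we pad this vector so that $n=|R_k|$. Thus $n\ge\pi|R_k|$ under (a) or (b), and $b\ge1$ under (c). A monotone test that rejects a vector of ones always rejects, so we may assume $J\ne\varnothing$.

Let $U_1,U_2,\dots$ be independent uniform variables. Let $E$ be the event that there is an injection $\sigma:J\to\intv n$ with $U_{\sigma(i)}\le q_i$ for all $i\in J$. If the test rejects our vector, then by symmetry and monotonicity it rejects $(U_1,\dots,U_n)$ on $E$. It is therefore enough to prove that $\Pro(E)>\alpha_k$.

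An element of $R_k$ with score $L$ violates~\eqref{eq_rule}, since $2^Lb\alpha_k\ge\Lambda>1/4$. Hence every $i\in J$ has $\ell_i<L$, and $g_i:=2^{\ell_i}b\ge b/q_i$. Let $g$ be the value of $g_i$ for the last element of $J$ visited. By the order of the visits, $g=\max_{i\in J}g_i$. Applying~\eqref{eq_rule} to that element bounds the final wealth:
\begin{equation}\label{eq_final}
\alpha_k\prod_{i\in J}(1+g_i)\le\frac{1+g}{4g}.
\end{equation}
Now, for each $i\in J$ in turn, read new variables $U_j$ until one is at most $q_i$. The total number $G$ of variables read is a sum of independent geometric variables with parameters $q_i$, and $\{G\le n\}\subseteq E$. We distinguish three cases.
\begin{itemize}
\item Suppose $b\ge1$. Then $g\ge1$, and~\eqref{eq_final} gives
$\Pro(E)\ge\prod_{i\in J}q_i\ge\prod_{i\in J}(1+g_i)^{-1}\ge2\alpha_k$.
\item Suppose $b<1\le g$. By~\eqref{eq_final},
\[
\Pro(G\le n)+(1+b)^{-n}\ge\Esp\big[(1+b)^{-G}\big]=\prod_{i\in J}\frac1{1+b/q_i}\ge2\alpha_k .
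\]
Since $1+b\ge2^b$ and $bn\ge\pi\Lambda=2L$, we have $(1+b)^{-n}\le2^{-2L}<\alpha_k$. So $\Pro(G\le n)>\alpha_k$.
\item Suppose $g<1$, so that $b<1$ too. The right side of~\eqref{eq_final} is at most $1/(2g)\le|R_k|$. As $1+g_i\ge2^{g_i}$, we get $\sum_{i\in J}g_i\le L$. Hence $\Esp G=\sum_{i\in J}1/q_i\le L/b\le n/2$, and Markov's inequality gives $\Pro(G\le n)\ge1/2>\alpha_k$.\qedhere
\end{itemize}
\end{proof}

Condition (b) asks that a proportion $\pi$ of the $p$-values of the region be at least $\kappa^{-(1+\eta)}$. For small $\pi$, it only excludes regions that are almost filled with small $p$-values. Theorem~\ref{thm_adaptive} below shows that some such condition is necessary.

We now translate the exponent into a sample size. Let $p_i=\bar\Phi(\mu_i+\xi_i)$, where $\bar\Phi$ is the standard Gaussian tail function and the $\xi_i$ are independent standard Gaussian variables. Assume $\mu_i=0$ on $\cH_0$ and $\mu_i\ge\mu_*>0$ on $\cH_1$. Multiplying the sample size by $\rho$ gives $p'_i=\bar\Phi(\sqrt\rho\,\mu_i+\xi'_i)$, where $\xi'$ has the law of $\xi$ and is coupled with it arbitrarily.

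\begin{Corollary}\label{cor_gauss}
Fix $\pi=1$, $\eta\in(0,1]$ and $\rho>1+\eta$. Consider a sequence of such problems, with arbitrary regions and nonadaptive regional tests, along which $\mu_*^2/\log L\to\infty$. There is a random variable $D\ge0$ with $\Esp D=o(|\cH_1|)$ such that, for all $S$,
\[
\VGR_{p'}(S)\le\frac1\eta\big(\VCT_p(S)+V(S)+D\big).
\]
\end{Corollary}

\begin{proof}
Define $q'$ from $p'$ by~\eqref{eq_scores}, and let $D=\#\{i\in\cH_1:q'_i>p_i\}$. We have $-\log\bar\Phi(x)\sim x^2/2$ and $\log\kappa=o(\mu_*^2)$. So $\log q'_i/\log p_i\to\rho/(1+\eta)>1$ in probability, uniformly over $i\in\cH_1$, and $\Esp D=o(|\cH_1|)$. If $A$ is accepted at $q'$, then $\{i\in A\cap\cH_1:q'_i\le p_i\}$ is accepted at $p$, because the tests are monotone and nonadaptive. Thus $\VCT_{q'}(S)\le\VCT_p(S)+V(S)+D$, and Theorem~\ref{thm_dom} applies.
\end{proof}

On the coverage event of closed testing, $V(S)\le\VCT_p(S)$. Suppose that on this event closed testing certifies a vanishing false discovery proportion for a set of size comparable to $|\cH_1|$. Then so does the greedy envelope, with a sample size larger by a fixed factor that can be arbitrarily close to $1$.

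\section{Computational lower bounds}

\subsection{Limits of polynomial-time envelopes}

This section shows that the factor $1/\eta$ and the restriction on adaptivity are forced. The simplest regional tests suffice for this. Take $\alpha$ rational, $\alpha_k=\alpha/K$ and a threshold $t\in(0,1)$. The \emph{adaptive binomial tests} are
\[
\varphi_{k,n}(x)=\mathbf 1\Big\{\Pro\big(\Bin(n,t)\ge\#\{i:x_i\le t\}\big)\le\alpha/K\Big\}.
\]
The \emph{nonadaptive binomial tests} use $\Bin(|R_k|,t)$ in place of $\Bin(n,t)$.

\begin{Definition}
An efficient envelope is a deterministic polynomial-time algorithm that takes the list of regions, a rational $t$, a rational vector $p$ and a set $S$, and returns $\hat V_p(S)$. For each list of regions and each $t$, it must be a confidence envelope when all $m$ $p$-values are independent and the null ones are super-uniform.
\end{Definition}

We impose no form on the algorithm. It may use tests unrelated to the regions, and it need not be monotone, coherent, or an upper bound on $\VCT$. In the next two theorems, the slack may be any $\kappa=(mK)^{o(1)}$, which includes $80L^2$.

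\begin{Theorem}\label{thm_hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Against the nonadaptive binomial tests:
\begin{enumerate}
\item[(i)] for all sufficiently small $\eta>0$, no efficient envelope is $\big(1+\eta,\frac1{30\eta}\big)$-competitive;
\item[(ii)] for $C<6/5$, no efficient envelope is $(C,1)$-competitive.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm_adaptive}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all constants $C,\gamma\ge1$, no efficient envelope is $(C,\gamma)$-competitive against the adaptive binomial tests.
\end{Theorem}

The proofs are deferred to Appendices~\ref{app_hard} and~\ref{app_adaptive}. By Theorems~\ref{thm_dom} and~\ref{thm_hard}, for small rational $\eta$, the best polynomial-time factor at exponent $1+\eta$ lies between $1/(30\eta)$ and $1/\eta$.

\subsection{Embedding a packing problem}\label{sec_embed}

Both theorems come from one construction, in which coverage alone forces an envelope to exceed the value of a packing problem.

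Let $E_1,\dots,E_n$ be sets of size $r$ whose union is $\intv d$, so that $d\le nr$. Let $\nu_\zeta$ be the largest number of these sets that can be chosen so that each point lies in at most $\zeta$ of them. Given an integer $Q\ge2$, take one hypothesis for each pair $(v,a)$ with $v\in\intv n$ and $a\in\intv Q^{E_v}$. Thus $m=nQ^r$. Take the $K=dQ$ regions
\[
R_{x,y}=\{(v,a):x\in E_v,\ a_x=y\},\qquad x\in\intv d,\ y\in\intv Q,
\]
each of size at most $nQ^{r-1}$. For $z\in\intv Q^d$, let $S_z=\{(v,z_{E_v}):v\in\intv n\}$. The element $(v,z_{E_v})$ lies in $R_{x,z_x}$ for every $x\in E_v$. Hence, for any set $A$ of hypotheses,
\begin{equation}\label{eq_packing}
\big(\forall x\in\intv d,\ |A\cap S_z\cap R_{x,z_x}|\le\zeta\big)\ \Longrightarrow\ |A\cap S_z|\le\nu_\zeta .
\end{equation}
Given $\beta,s\in(0,1)$, draw the $p$-values independently, equal to $1$ with probability $\beta(1-s)$ and to $s$ otherwise. Draw $z$ uniformly, independently of $p$.

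\begin{Lemma}\label{lem_embed}
Every envelope that is valid for independent $p$-values satisfies
\[
\Pro\big(\hat V_p(S_z)<\nu_1\big)\le\alpha+n\beta+\Big(\exp\Big(\frac{n}{\beta sQ^r}\Big)-1\Big)^{1/2}.
\]
\end{Lemma}

The proof uses the standard second-moment comparison between a planted and an unplanted model.

\begin{proof}
Generate $p$ as follows. Each hypothesis is independently a true null with probability $\beta$. A true null has $p$-value $s$ with probability $s$, and $1$ otherwise. A false null has $p$-value $s$. Given $\cH_0$, the $p$-values are independent and the null ones are super-uniform. So the event $F=\{\exists S:\hat V_p(S)<|S\cap\cH_0|\}$ has probability at most $\alpha$.

Let $P\subseteq\intv n$ index $\nu_1$ pairwise disjoint sets. Let $\Gamma'$ be the event that the hypotheses $(v,z_{E_v})$, $v\in P$, all have $p$-value $s$. Let $\Gamma\subseteq\Gamma'$ be the event that they are, in addition, all true nulls. The pair $(p,z)$ has the same law given $\Gamma$ and given $\Gamma'$: in both cases $z$ is uniform, these $\nu_1$ $p$-values equal $s$, and the others keep their original law. On $\Gamma$, the inequality $\hat V_p(S_z)<\nu_1$ implies $F$. Since $\Pro(\Gamma')\ge1-n\beta$,
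\[
\Pro\big(\hat V_p(S_z)<\nu_1\big)\le n\beta+\Pro(F\mid\Gamma).
\]
Let $Y_v$ count the $a$ such that $(v,a)$ is a true null with $p$-value $s$. The $Y_v$ are independent with law $\Bin(Q^r,\beta s)$. The vectors $z_{E_v}$, $v\in P$, are independent because the sets are disjoint. Therefore
\[
\mathcal L:=\frac{\Pro(\Gamma\mid\cH_0,p)}{\Pro(\Gamma)}=\prod_{v\in P}\frac{Y_v}{\beta sQ^r},
\qquad\Esp\mathcal L=1,\qquad\Esp\mathcal L^2\le\Big(1+\frac1{\beta sQ^r}\Big)^n .
\]
Finally, $\Pro(F\mid\Gamma)=\Esp[\mathcal L\mathbf 1_F]\le\alpha+\Esp|\mathcal L-1|\le\alpha+(\Esp\mathcal L^2-1)^{1/2}$.
\end{proof}

The pair $(p,z)$ can be sampled without knowing a packing. This is why a worst-case complexity assumption is enough for our lower bounds.

\section{Conclusion}

For nonadaptive regional tests, the computation required by strong coherence can be exchanged for stronger evidence, at a rate that we have determined up to a constant. Squaring the $p$-values removes the loss entirely, whatever the overlaps between regions. Unrestricted adaptation to the number of true nulls cannot be bought in this way.

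Three questions remain. The smallest exponent giving exact domination lies between $6/5$ and $2$, and we do not know its value. The slack $80L^2$ is large at usual problem sizes, so our guarantee concerns strong signals, and we make no claim of a numerical gain. It would be valuable to replace this slack by a constant. Finally, our benchmark uses symmetric tests, and so leaves out those designed for heterogeneous null distributions \citep{PBDDR26}.

\appendix

\section{Deferred proofs}

\subsection{Proof of Theorem~\ref{thm_valid}}\label{app_valid}

If~\eqref{eq_exchange} holds, then
\[
V(S)\le|S\cap Z|+|I\cap\cH_0|+|I\cap\cH_1|/\eta\le|S\cap Z|+|I|/\eta .
\]
Since $V(S)$ is an integer at most $|S|$, this gives $V(S)\le\VGR_p(S)$. It remains to bound the probability of the event $\mathcal E$ that~\eqref{eq_exchange} fails for some $S$.

\paragraph{Step 1: marks.}
A \emph{mark} is a pair $u=(i,\ell)\in\Nm\times\intv L$. Define the deterministic quantities
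\[
g_k(u)=2^\ell b_k\ind{i\in R_k},\qquad\tau(u)=\frac{2^{1-\ell}}{\kappa}<1 .
\]
For each $k$, summing over all marks gives
\begin{equation}\label{eq_mass}
\sum_ug_k(u)\tau(u)=\frac{2\Lambda L}{\kappa}=\frac1{20}.
\end{equation}
We identify a hypothesis $i\notin Z$ with its mark $(i,\ell_i)$. Let $\cN$ be the random set of marks of the true nulls outside $Z$. If $\ell_i=\ell\ge1$, then $q_i<2^{1-\ell}$, so $p_i<\tau(i,\ell)^{1+\eta}$. By~\eqref{eq_prod}, every deterministic set $F$ of marks satisfies
\begin{equation}\label{eq_marks}
\Pro(F\subseteq\cN)\le\prod_{u\in F}\tau(u)^{1+\eta}.
\end{equation}
(The left side is zero if $F$ involves a false null, or two marks of the same hypothesis.)

For any mark $v$ and any sets of marks $U$ and $J$, let
\[
W(U)=\sum_k\alpha_k\prod_{u\in U}(1+g_k(u)),\qquad
w(v,J)=\sum_k\alpha_k\,g_k(v)\prod_{u\in J}g_k(u).
\]
The function $W$ is positive and nondecreasing, and $W(\varnothing)\le\alpha$. For $v\notin U$,
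\[
W(U\cup\{v\})-W(U)=\sum_{J\subseteq U}w(v,J).
\]
This increment is nondecreasing in $U$. When $U$ is the current kept set, it is the left side of~\eqref{eq_rule}. Adding the elements of $U$ in the order of the visits, we obtain
\begin{equation}\label{eq_tame}
W(U)\le\frac{1+|U|}{4}
\end{equation}
for every subset $U$ of the kept set of any pass.

\paragraph{Step 2: the first failure.}
Assume that $\mathcal E$ occurs, and consider a failing pass, which visits the marks $x_1,x_2,\dots$. Set $\delta_a=\eta$ if $x_a$ is a discarded true null, $\delta_a=-1$ if it is a kept false null, and $\delta_a=0$ otherwise. Let $T$ be the first index at which $\Delta_T=\sum_{a\le T}\delta_a$ is positive. The sequence $h_a=\log(1/\tau(x_a))$ is positive and nondecreasing. Summation by parts gives
\[
\sum_{a\le T}\delta_ah_a=\Delta_Th_T-\sum_{a<T}\Delta_a(h_{a+1}-h_a)\ge0 .
\]
Let $B\ne\varnothing$ be the set of true nulls discarded up to time $T$, and let $I_T$ be the kept set at that time. The last inequality reads
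\begin{equation}\label{eq_abel}
\prod_{v\in B}\tau(v)^{-\eta}\prod_{u\in I_T\setminus\cN}\tau(u)\ge1 .
\end{equation}
Each $v\in B$ was discarded when the kept set was a subset of $I_T$, so
\begin{equation}\label{eq_blocked}
\sum_{J\subseteq I_T}w(v,J)>\frac14\qquad\text{for all }v\in B .
\end{equation}

\paragraph{Step 3: a weighted count that does not depend on $S$.}
Fix $j\ge1$. Consider a sequence $\sigma=((v_1,J_1),\dots,(v_j,J_j))$, where the $v_a$ are marks and the $J_a$ are sets of marks. Write $U_0=\varnothing$ and $U_a=J_1\cup\dots\cup J_a$. Call $\sigma$ \emph{admissible} if the $v_a$ are distinct, none of them lies in $U_j$, and $U_j$ satisfies~\eqref{eq_tame}. This is a deterministic property. Define
\[
Y_j=\sum_{\sigma\text{ admissible}}\ \prod_{a=1}^j\Big(w(v_a,J_a)\,\ind{v_a\in\cN}\,\tau(v_a)^{-\eta}\Big)\prod_{u\in U_j}\big(\ind{u\in\cN}+\tau(u)\big).
\]
In the situation of Step 2, take $j=|B|$. Every sequence in which $(v_a)$ enumerates $B$ and all $J_a$ are subsets of $I_T$ is admissible. For such a sequence, the product over $U_j$ is at least $\prod_{u\in I_T\setminus\cN}\tau(u)$. By~\eqref{eq_abel}, its term in $Y_j$ is at least $\prod_aw(v_a,J_a)$. Summing these terms and using~\eqref{eq_blocked}, we get
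\begin{equation}\label{eq_inclusion}
\mathcal E\subseteq\bigcup_{j\ge1}\big\{Y_j\ge j!\,4^{-j}\big\}.
\end{equation}

\paragraph{Step 4: the expectation of the count.}
Expand the product over $U_j$ and apply~\eqref{eq_marks} to each term. The $v_a$ are distinct and outside $U_j$, and $\tau^{1+\eta}+\tau\le2\tau$. Therefore
\[
\Esp Y_j\le\sum_{\sigma\text{ admissible}}\ \prod_{a=1}^jw(v_a,J_a)\tau(v_a)\prod_{u\in U_j}2\tau(u).
\]
For admissible $\sigma$, the monotonicity of $W$ and the inequality $x^{j-1}\le(j-1)!\,e^x$ give
\[
\prod_{a=1}^jW(U_{a-1})\le\alpha\Big(\frac{1+|U_j|}4\Big)^{j-1}\le e\alpha\,4^{1-j}(j-1)!\;e^{|U_j|}.
\]
Multiply the term of $\sigma$ by the ratio of the right side to the left side, which is at least $1$. Then extend the sum to all sequences:
\begin{equation}\label{eq_iterated}
\Esp Y_j\le e\alpha\,4^{1-j}(j-1)!\sum_\sigma\prod_{a=1}^j\bigg(\frac{w(v_a,J_a)\tau(v_a)}{W(U_{a-1})}\prod_{u\in J_a\setminus U_{a-1}}2e\tau(u)\bigg).
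\end{equation}
For any fixed set $U$ of marks, the definition of $w$ and~\eqref{eq_mass} yield
\begin{align*}
&\sum_{v,J}w(v,J)\tau(v)\prod_{u\in J\setminus U}2e\tau(u)\\
&\qquad=\sum_k\alpha_k\Big(\sum_vg_k(v)\tau(v)\Big)\prod_{u\in U}(1+g_k(u))\prod_{u\notin U}\big(1+2e\tau(u)g_k(u)\big)\\
&\qquad\le\frac{e^{e/10}}{20}\,W(U)\le\frac{W(U)}{15}.
\end{align*}
We sum in~\eqref{eq_iterated} over $(v_j,J_j)$, then over $(v_{j-1},J_{j-1})$, and so on. Each summation contributes a factor at most $1/15$, so $\Esp Y_j\le e\alpha\,4^{1-j}(j-1)!\,15^{-j}$. By~\eqref{eq_inclusion} and Markov's inequality,
\[
\Pro(\mathcal E)\le4e\alpha\sum_{j\ge1}\frac{15^{-j}}{j}\le\frac{4e}{14}\,\alpha<\alpha .
\]
This concludes the proof.

\subsection{Proof of Theorem~\ref{thm_hard}}\label{app_hard}

We use two known results on systems of sets of size $r$, given together with a threshold $c$. First, for $r=3$, deciding whether $\nu_1\ge c$ is NP-hard \citep{Kar72}. Second, for $r=6R$ with $R$ any sufficiently large prime, distinguishing $\nu_1\ge c$ from $\nu_1<13c/r$ is NP-hard under randomized reductions \citep[Theorems~3.1 and~4.1, with arity $6$]{LST24}.

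Fix $r\ge3$ and $1\le C<2r/(2r-1)$, and let $\hat V$ be an efficient $(C,\gamma)$-competitive envelope. We show how to compute, in randomized polynomial time, a number that lies in $[\nu_1,\gamma\nu_1]$ with probability at least $2/3$. We may assume that $n$ is large.

Since $r/C>r-1/2$, there is an even integer $h\ge2$ with $(hr-2)/C>h(r-1/2)+1$. Let $N$ be the smallest power of two with $N\ge n^2$. Apply the construction of Section~\ref{sec_embed} with
\[
Q=N^h,\qquad\beta=N^{-1},\qquad s=N^2Q^{-r},\qquad t=N^{-1}Q^{1/2-r}.
\]
The instance has polynomial size, and $(p,z)$ can be sampled in polynomial time. As $\beta sQ^r=N$, Lemma~\ref{lem_embed} gives $\hat V_p(S_z)\ge\nu_1$ with probability at least $1-\alpha-o(1)$.

For the upper bound, let $q$ be as in Definition~\ref{def_comp}. We have $\kappa=N^{o(1)}$, so the choice of $h$ ensures $\kappa s^{1/C}\le t$. With probability at least $1-n\beta=1-o(1)$, all $i\in S_z$ have $p_i=s$, and hence $q_i\le t$. Every region $R_{x,y}$ satisfies
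\[
\Pro\big(\Bin(|R_{x,y}|,t)\ge2\big)\le(nQ^{r-1}t)^2\le\frac1{NQ}\le\frac{\alpha}{K},
\]
because $d\le nr\le\alpha N$. So a set accepted at $q$ has at most one element of $S_z$ in each region. By~\eqref{eq_packing}, $\VCT_q(S_z)\le\nu_1$. Altogether, $\nu_1\le\hat V_p(S_z)\le\gamma\nu_1$ with probability at least $1-\alpha-o(1)\ge2/3$.

Taking $r=3$ and $\gamma=1$ proves (ii). For (i), when $\eta$ is small, the prime number theorem provides a prime $R$ such that $r=6R$ lies in $[0.45/\eta,\,0.5/\eta]$. Then $1+\eta<2r/(2r-1)$ and $1/(30\eta)<r/13$. Comparing $\hat V_p(S_z)$ with $c$ would solve the second problem above, which would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

\subsection{Proof of Theorem~\ref{thm_adaptive}}\label{app_adaptive}

We first record that packing remains hard when capacities are relaxed. The gadget is of the type used by \citet{CK04}. We include the argument because we need sets of bounded size.

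\begin{Lemma}\label{lem_gap}
For every integer $\zeta\ge1$ and every $\gamma\ge1$, there is $r\ge2$ such that, given sets of size $r$ and an integer $c$, it is NP-hard to distinguish $\nu_1\ge c$ from $\nu_\zeta<c/\gamma$.
\end{Lemma}

\begin{proof}
A label cover instance is a bipartite graph with, for each edge, a list of allowed pairs of labels for its endpoints. For every $\varepsilon>0$, it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most a fraction $\varepsilon$. This holds with degrees and alphabets bounded by constants depending on $\varepsilon$ \citep{ALMSS98,Raz98,Fei98}. Take $\varepsilon<1/(\gamma\zeta^2)$, and let $c$ be the number of edges.

Call \emph{option} an edge together with one of its allowed pairs. We build one set per option. For each vertex, and each group of $\zeta+1$ options that give this vertex pairwise distinct labels, create a point and put it in the sets of these options. The sets have bounded size. Pad them with private points to a common size $r\ge2$.

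A labelling that satisfies all edges selects $c$ options with disjoint sets, so $\nu_1\ge c$. Conversely, take $\nu_\zeta$ options that cover each point at most $\zeta$ times. They give each vertex at most $\zeta$ distinct labels. Label each vertex independently and uniformly among these labels, or arbitrarily if there are none. Each chosen option is realized with probability at least $\zeta^{-2}$, and distinct options on the same edge are mutually exclusive. Hence some labelling satisfies at least $\nu_\zeta/\zeta^2$ edges. For instances of the second kind, this gives $\nu_\zeta\le\zeta^2\varepsilon c<c/\gamma$.
\end{proof}

Let $\hat V$ be efficient and $(C,\gamma)$-competitive against the adaptive binomial tests. Set $\zeta=\lceil2C\rceil+2$, and take an instance of Lemma~\ref{lem_gap} with $n$ large. Let $N$ be the smallest power of two with $N\ge n^2$. Apply the construction of Section~\ref{sec_embed} with
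\[
Q=N^\zeta,\qquad\beta=Q^{1-r},\qquad s=N/Q,\qquad t=N^{-2}.
\]
The instance has polynomial size. Again $\beta\le1/N$ and $\beta sQ^r=N$, so Lemma~\ref{lem_embed} gives $\hat V_p(S_z)\ge\nu_1$ with probability at least $1-\alpha-o(1)$.

Since $(\zeta-1)/C>2$ and $\kappa=N^{o(1)}$, we have $q_i\le t$ when $p_i=s$, and $q_i=1$ when $p_i=1$. The sizes of the regions $R_{x,z_x}$, $x\in\intv d$, add up to $nrQ^{r-1}$. The expected number of $p$-values equal to $1$ in these regions is thus at most $nr=o(N)$. With probability $1-o(1)$, each of them contains fewer than $N$ such $p$-values, and $S_z$ contains none.

On this event, let $A$ be accepted at $q$. Let $j$ be the number of $i\in A\cap R_{x,z_x}$ with $q_i\le t$. Then $|A\cap R_{x,z_x}|\le j+N-1$, and
\[
\Pro\big(\Bin(|A\cap R_{x,z_x}|,t)\ge j\big)\le\binom{j+N-1}{j}t^j\le(Nt)^j=N^{-j}.
\]
If $j\ge\zeta+1$, this is at most $1/(NQ)\le\alpha/K$, and the test would reject. So $j\le\zeta$ for every $x$, and~\eqref{eq_packing} gives $\VCT_q(S_z)\le\nu_\zeta$.

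Hence $\nu_1\le\hat V_p(S_z)\le\gamma\nu_\zeta$ with probability at least $2/3$. Comparing $\hat V_p(S_z)$ with $c$ solves the problem of Lemma~\ref{lem_gap}, so $\mathrm{NP}\subseteq\mathrm{BPP}$, contrary to our assumption.

\section{An example where interpolation fails at every exponent}\label{app_example}

Fix $C\ge3$ and an integer $r>C$. Take as regions the $K\asymp m^2$ arithmetic progressions of length $r$ in $\Nm$, with $\alpha_k=\alpha/K$. Let $t=(\alpha/K)^{1/r}$, and use the nonadaptive test that rejects when all $r$ $p$-values of a region are at most $t$. When all $p$-values are at most $t$, the accepted sets are those that contain no progression of length $r$. By the theorem of \citet{Sze75}, such sets have size $o(m)$, so $\VCT(\Nm)=o(m)$.

Suppose now that all $p$-values equal $t^C$. With $\eta=\pi=1$, we have $q_i=\kappa t^{C/2}\le t$ for large $m$. Theorem~\ref{thm_dom} then gives
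\[
\VGR_p(\Nm)=o(m).
\]

On the other hand, let $\hat V_k$ be any local envelope of level $\alpha/K$ that is nondecreasing in each $p$-value. We claim that $\hat V_k(T)\ge1$ on these data for every nonempty $T\subseteq R_k$. Otherwise, take one $i\in T$ to be a true null with a uniform $p$-value, and all other hypotheses to be false nulls with $p$-value $t^C$. The local envelope would fail whenever $p_i\le t^C$, which has probability $t^C>\alpha/K$.

Each region used in~\eqref{eq_chain} therefore costs at least $1$ and covers $r$ hypotheses, so
\[
\tilde V(\Nm)\ge m/r .
\]
The linear relaxation of $\VJER_\Rfam(\Nm)$ is also at least $m/r$, since the constant vector $1/r$ satisfies all its constraints. As $C$ is arbitrary, no fixed power of the $p$-values brings either bound within a constant factor of closed testing on all families of regions.

\end{document}
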